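# Lower Desirability and Refinement: A Universal Second-Order Model on Finite Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A lower desirability function assigns lower probabilities only to events of the form "the subject finds this gamble almost desirable". I ask which second-order models on a finite possibility space it can express when gambles on a finer space are allowed. A second-order model is here any non-empty, weakly closed, convex set of priors on the simplex of linear previsions. I show that every such model is induced exactly by a representable lower desirability function on the product of the space with a three-element set, with values that are multiples of 1/6. For general refinements, the number of extra states is decisive. With none, some models cannot even be approximated. With one, every model can be approximated using finitely many assessments, but some cannot be obtained exactly. With two, every model whose priors stay uniformly away from the boundary of the simplex is obtained exactly. As an application, I find the worst-case error of the Choquet formula for the first-order natural extension on three or more states.

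**Keywords.** Hierarchical uncertainty model, lower desirability, refinement, natural extension, universality.

## 1 Introduction

In de Cooman's hierarchical model [4, 5], a modeller describes her uncertainty about a subject's beliefs by stating, for a number of gambles, her lower probability that he will find each of them almost desirable. When the subject is a Bayesian, these are lower probabilities of half-spaces in the simplex of his possible models. This looks restrictive. Bounds on moments, parametric families of priors and statements about several gambles at once are not of this form, and de Cooman himself mentions the last of these as a more general type of assessment [4, Section 3].

But the modeller may also ask about gambles that depend on details in which she has no interest. Her assessments then live on a refinement of the possibility space, and natural extension carries their consequences back to the original one. *Which second-order models can she obtain in this way, and how many extra states does she need?*

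In this paper, I show that on a finite space she can obtain every weakly closed convex set of priors: it is enough to add the outcome of one three-sided die. I call this *Universality*. I also determine how many extra states are needed. Exactly one is needed to approximate all models. Exactly two are needed to reproduce all models whose priors stay uniformly away from the boundary of the simplex.

Earlier work on these models studies the consequences of given assessments, in general [4, 5] or when they are possibilistic [6, 10]. I know of none that determines what they can express after refinement. The closest mathematical results concern measures with prescribed projections. By the Cramér–Wold theorem [3], the masses of all half-spaces determine a probability measure. Applegate et al. [1] study the compact convex set of possible values of one marginal when other marginals are given. De Loera and Onn [7] show that every rational polytope can be represented as a three-way transportation polytope, and I borrow their idea of using prescribed sums to copy a variable from one place to another. Their theorem concerns finite-dimensional polytopes, represented by tables on a given grid. Here the target is an arbitrary compact convex set of measures, at most two coordinates are added, and the support must itself be enforced by half-space constraints.

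Section 2 collects the background. Section 3 defines induced models and translates the question into geometry. Section 4 contains the construction behind both Universality theorems, which are proven in Section 5. Section 6 shows that fewer extra states will not do. Section 7 gives examples, and Section 8 discusses limitations.

## 2 Preliminary Notions

Throughout, $\Omega$ is a finite set with $n\ge2$ states. I identify the set $\mathbb P(\Omega)$ of linear previsions with a simplex $\Delta\subset\mathbb R^m$, where $m=n-1$, and write $U$ for its interior. The affine functions on $\Delta$ are precisely the maps $X^*\colon P\mapsto P(X)$, where $X$ is a gamble. Put $D_p(X)=\{P:P(X)\ge0\}$.

A *lower desirability function* is a map $d$ from a set of gambles $\mathcal K$ to $[0,1]$, read as the lower probability $D_p(X)\mapsto d(X)$. It is *reasonable* if this lower probability avoids sure loss, and *representable* if it is coherent. For reasonable $d$, let $\underline E_p$ be the natural extension of this lower probability. The *natural extension* and *first-order natural extension* of $d$ are
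$$e(X)=\underline E_p(D_p(X)),\qquad \underline E^1(X)=\underline E_p(X^*).$$

These definitions assume a precise subject. For an imprecise subject, the notions of reasonable and representable are the same. Moreover, $\underline E_p(F)$ is then the natural extension of the gamble that assigns to each of his possible credal sets the infimum of $F$ over that set [4, Theorem 4 and the proof of Theorem 5]. My results therefore apply under either assumption.

A *prior* is a Borel probability measure on $\mathbb P(\Omega)$. A *second-order model* is a non-empty, weakly closed, convex set $\mathfrak M$ of priors, or equivalently a coherent lower prevision on the continuous gambles on $\mathbb P(\Omega)$. It is *interior* if one compact subset of $U$ carries all its priors.

Models are compared in the Hausdorff distance derived from the Kantorovich metric. Thus $\mathfrak M_i\to\mathfrak M$ if and only if every member of $\mathfrak M$ is a limit of members of the $\mathfrak M_i$, and every limit point of such members lies in $\mathfrak M$. I use the portmanteau theorem [2, Theorem 2.1] without further mention. It shows, for instance, that the convex set
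$$\mathfrak M(d)=\{\nu:\ \nu(D_p(X))\ge d(X)\text{ for all }X\in\mathcal K\}$$
is weakly closed.

**Lemma 1.** *The function $d$ is reasonable if and only if $\mathfrak M(d)\ne\emptyset$. In that case $\underline E_p(F)=\min_{\nu\in\mathfrak M(d)}\int F\,d\nu$ for continuous $F$. If some prior satisfies $\nu(D_p(X))=d(X)$ for all $X\in\mathcal K$, then $d$ is representable.*

*Proof.* A lower probability avoids sure loss if and only if some linear prevision dominates it, and its natural extension is the lower envelope of all those that do [9, Sections 3.3 and 3.4]. A linear prevision $Q$ on the gambles on $\mathbb P(\Omega)$ agrees on continuous gambles with a prior $\nu$. This prior satisfies $\nu(C)\ge Q(C)$ for closed $C$, as we see by approximating the indicator of $C$ from above. Conversely, by the Hahn–Banach theorem, integration against a prior extends from the Borel gambles to a linear prevision on all gambles. Finally, every restriction of a linear prevision is coherent. ∎

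## 3 Induced Second-Order Models

**Definition 2.** A *refinement* of $\Omega$ is a finite set $\Omega'$ with a surjection onto $\Omega$. It has $|\Omega'|-|\Omega|$ *extra states*. Let $\pi\colon\mathbb P(\Omega')\to\mathbb P(\Omega)$ be marginalisation. A reasonable $d$ on $\Omega'$ *induces* the model that consists of the images under $\pi$ of the priors in $\mathfrak M(d)$.

By Lemma 1, the lower prevision of the induced model is $F\mapsto\underline E_p(F\circ\pi)$, for continuous $F$. It records what the assessments imply about the subject's beliefs on $\Omega$.

My assessments will all be of one kind. I choose a family of measures, and assess only half-spaces on whose mass they agree.

**Definition 3.** A *configuration* is a compact set $S$ in a Euclidean space, together with a non-empty set $\mathcal N$ of probability measures carried by $S$. An affine function $g$ is *neutral* if it has no zero on $S$ and $\nu(g>0)$ has the same *value* $v(g)$ for all $\nu\in\mathcal N$. A probability measure $\nu$ on the ambient space is *admissible* if $\nu(g\ge0)\ge v(g)$ for all neutral $g$.

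Members of $\mathcal N$ are admissible. The work lies in showing that little else is.

**Lemma 4.** *If $\nu$ is admissible and $g$ is neutral, then $\nu(g>0)=v(g)$, and the support of $\nu$ contains no zero of $g$. In particular, $\nu$ is carried by $\operatorname{conv}S$.*

*Proof.* For small $\eta>0$, the functions $g-\eta$ and $-g-\eta$ are neutral, with values $v(g)$ and $1-v(g)$. The disjoint sets $\{g\ge\eta\}$ and $\{g\le-\eta\}$ therefore have exactly these masses. Every point outside $\operatorname{conv}S$ is a zero of an affine function that is positive on $S$. ∎

**Lemma 5.** *Consider a configuration in $\mathbb R^m\times\mathbb R^r$, and assume that either*

*(a) $S\subset U\times\mathbb R^r$, and $\Omega'$ has at least $r$ extra states; or*

*(b) $r=2$, $S\subset\Delta\times\mathbb R^2$, and $\Omega'=\Omega\times\{1,2,3\}$.*

*Then the $\mathbb R^m$-marginals of the admissible measures form the model induced by a representable $d$ on $\Omega'$, whose values are values of neutral functions. In case (b), only gambles of the form $X(\omega)+Z(i)$ are assessed.*

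*Proof.* In case (a), mark one state of $\Omega'$ above each state of $\Omega$, and let $x(P)$ list the masses of $r$ unmarked states. In case (b), let $x(P)$ list the probabilities of the faces 1 and 2. Put $\Phi(P)=(\pi(P),x(P))$.

An invertible affine change of the last $r$ coordinates lets us assume that these are positive, and as small as we like, on $\operatorname{conv}S$. Then $\Phi$ has a continuous right inverse $\Psi$ on $\operatorname{conv}S$. In case (a), give the $r$ states their prescribed masses and put the remaining mass on the marked states. In case (b), take the product of the two marginals.

Assess $d(X)=v(g)$ whenever $X^*=g\circ\Phi$ with $g$ neutral. The image under $\Psi$ of any member of $\mathcal N$ attains all these assessments, so $d$ is well defined and representable. A prior lies in $\mathfrak M(d)$ if and only if its image under $\Phi$ is admissible. By Lemma 4, every admissible measure can be lifted by $\Psi$, and so is such an image. ∎

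Both lemmas remain true, with the same proofs, if we retain only the neutral functions whose values are multiples of $1/L$, for a fixed integer $L$.

## 4 A Rigid Planar Configuration

I now place $L$ small Cantor sets near the vertices of a polygon. A line through two of them can cut off complementary parts, so that the mass on each side does not depend on how mass is distributed within a copy. There will be enough such lines to force every admissible measure to live on the copies, and to be the same on all of them.

Fix $J\ge2$, and order $\Sigma=\{0,\dots,J-1\}^{\mathbb N}$ lexicographically. Write $[\sigma]$ for the cylinder of a finite word $\sigma$. A *cut* is a clopen initial segment of $\Sigma$, possibly empty or the whole of $\Sigma$. Cuts determine probability measures on $\Sigma$, since every cylinder is a difference of two nested cuts.

Let $p_1,\dots,p_L$ be the vertices of a convex polygon, no three of them collinear, and give them signs $s_b=\pm1$. The second coordinate of a point in the plane is its *height*. Two indices are *partners* if their signs are opposite and their vertices have different heights. Assume that every index has at least $J+1$ partners, and that the graph of partners is connected.

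Let $h_1,\dots,h_L$ be arbitrary maps from the non-empty finite words to $[-J,J]$. For $\kappa,\varepsilon\in(0,\tfrac12]$, put $\varepsilon_k=\varepsilon^{k^2}$. For a finite or infinite word $t$, define
$$p_b(t)=p_b+\sum_k\varepsilon_k\bigl(s_bt_k,\ \kappa\,h_b(t_1\dots t_k)\bigr).$$

Finally, let $G\subset\Sigma\times\mathbb R^{m'}$ be compact, with non-empty convex sections $G_t$. The case $m'=0$ is allowed. *Block* $b$ is the image of $G$ under $(t,y)\mapsto(y,p_b(t))$, and $S$ is the union of the blocks. For a probability measure $\gamma$ on $G$, let $\gamma^{(b)}$ be its image on block $b$, and put $\gamma^\sharp=L^{-1}\sum_b\gamma^{(b)}$.

Call an affine function $g$ *balanced* if it is neutral for the family of all the $\gamma^\sharp$. This means that $g$ has no zero on $S$, and that the number of indices $b$ with $g(y,p_b(t))>0$ is the same for all $(t,y)\in G$. Its value is this number divided by $L$.

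**Lemma 6 (Rigidity).** *There are $\kappa_0,\varepsilon_0>0$, depending only on $J$ and the signed polygon, such that the following holds for $\kappa\le\kappa_0$ and $\varepsilon\le\varepsilon_0$. If a probability measure $\nu$ satisfies $\nu(g\ge0)\ge v(g)$ for all balanced $g$, then $\nu=L^{-1}\sum_b\gamma_b^{(b)}$, where the $\gamma_b$ are probability measures on $G$ with a common marginal on $\Sigma$.*

*Proof.* **Constants.** Put $\ell_\alpha(z)=z_1-\alpha z_2$, and say that the level lines of $\ell_\alpha$ have *parameter* $\alpha$. For partners $b,b'$, choose a compact interval $I_{bb'}=I_{b'b}$ whose interior contains the parameter of the line $p_bp_{b'}$. We can make these intervals pairwise disjoint for each fixed $b$. Let $A$ be an upper bound for $1+|\alpha|$ on all of them, and put $\kappa_0=1/(4AJ)$.

The set $p_b([\sigma])$ lies within distance $4J\varepsilon_{|\sigma|+1}$ of $p_b(\sigma)$. Choose $C\ge4JA+1$ so large that the following holds, at every scale $\rho>0$. If a point is at distance more than $C\rho$ from the centre of a disc of radius $4J\rho$, then the lines through that point that meet the disc

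(i) fill an angle less than $\pi/L$; and

(ii) have parameters in at most one of the intervals $I_{bb'}$, for each fixed $b$.

Let $B_b(\sigma)$ be the closed disc with centre $p_b(\sigma)$ and radius $C\varepsilon_{|\sigma|+1}$, and write $B_b$ for the disc of the empty word. These discs are nested: $B_b(\sigma i)\subset B_b(\sigma)$. Choose $\varepsilon_0\le1/(40AC)$ so small that each $B_b$ can be strictly separated from the others by a line, and that every line meeting the discs of two partners $b,b'$ has its parameter in $I_{bb'}$ and misses the remaining discs.

**Order.** Let $\alpha$ lie in one of the intervals, let $k=|\sigma|+1$, and let $i<i'$. By the choice of $\kappa_0$, we have $s_b\ell_\alpha(p_b(\sigma i')-p_b(\sigma i))\ge\varepsilon_k/2$. Since $\varepsilon_{k+1}\le\varepsilon\,\varepsilon_k$, it follows that
$$s_b\ell_\alpha(z'-z)\ge\varepsilon_k/3\qquad\text{for }z\in B_b(\sigma i),\ z'\in B_b(\sigma i').\tag{1}$$
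In particular, $s_b\ell_\alpha(p_b(t))$ is strictly increasing in $t$.

For every cut $\Lambda$ there is a point $q_b(\Lambda)\in B_b$ such that, if $\Lambda$ is a union of cylinders of length $k\ge1$, then for all these $\alpha$,
$$s_b\ell_\alpha\bigl(p_b(t)-q_b(\Lambda)\bigr)\ \begin{cases}\le-\varepsilon_k/5&\text{if }t\in\Lambda,\\ \ge\varepsilon_k/5&\text{if }t\notin\Lambda.\end{cases}\tag{2}$$
Indeed, a non-trivial cut falls between two adjacent cylinders $[\sigma i]$ and $[\sigma(i+1)]$, with $|\sigma|<k$. Take the midpoint of $p_b(\sigma i)$ and $p_b(\sigma(i+1))$. On these two cylinders, the left-hand side has the right sign and modulus at least $\varepsilon_{|\sigma|+1}/4-4JA\varepsilon_{|\sigma|+2}\ge\varepsilon_k/5$. Elsewhere, (1) applies. For the two trivial cuts, take $p_b\pm(C\varepsilon,0)$.

Now take partners $b,b'$, a point $z\in B_b$ and a cut $\Lambda$ as in (2). Let $\alpha\in I_{bb'}$ be the parameter of the line through $z$ and $q_{b'}(\Lambda)$, and put
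$$g_{z,\Lambda}=s_b\ell_\alpha(\,\cdot-z)=-s_{b'}\ell_\alpha\bigl(\,\cdot-q_{b'}(\Lambda)\bigr).$$
On block $b'$, this function is positive exactly where $t\in\Lambda$. On every block other than $b$ and $b'$ it has constant sign. On all blocks other than $b$, its modulus is at least $\varepsilon_k/5$. It is therefore balanced provided that, on block $b$, it is negative where $t\in\Lambda$ and positive where $t\notin\Lambda$.

**Support.** By Lemma 4, $\nu$ is carried by $S$ if every point $(y,z)\notin S$ is a zero of a balanced function. There are three cases.

First, suppose that $z$ lies in no $B_b$. By (i), some line through $z$ misses all the discs with centres $p_b$ and radius $4J\varepsilon$. The corresponding affine function has constant sign on each block, and is balanced.

Next, suppose that $z$ lies in $B_b(\sigma)$, but in none of the $J$ discs $B_b(\sigma i)$. Since $b$ has at least $J+1$ partners, (ii) gives a partner $b'$ such that no line through $z$ with parameter in $I_{bb'}$ meets $p_b([\sigma])$. By (1), these lines miss the rest of $p_b(\Sigma)$ as well. Hence
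$$\Lambda=\{t:s_b\ell_\alpha(p_b(t)-z)<0\}$$
is a cut, and by continuity it is the same for all $\alpha\in I_{bb'}$. So $g_{z,\Lambda}$ is balanced, and it vanishes at $z$.

In the remaining case, $z=p_b(t)$ for some $t\in\Sigma$, and $y\notin G_t$. Choose an affine $f$ with $f(y)=0$ and $f\ge2$ on $G_t$. Let $\sigma$ consist of the first $k$ digits of $t$. For large $k$, compactness gives $f\ge1$ on $G_{t'}$ for all $t'\in[\sigma]$. Let $\Lambda$ be the set of sequences that precede $[\sigma]$, take any partner $b'$, and put
$$g=g_{z,\Lambda}+\sqrt{\varepsilon_k\varepsilon_{k+1}}\,f.$$
On the part of block $b$ where $t'\in[\sigma]$, the first term is $O(\varepsilon_{k+1})$. On the rest of $S$ its modulus is at least $\varepsilon_k/5$, and on block $b$ its sign is given by (1). Since $\varepsilon_{k+1}/\varepsilon_k\to0$, for large $k$ the function $g$ is positive on the former part and has the sign of $g_{z,\Lambda}$ on the latter. It is therefore balanced, and it vanishes at $(y,z)$.

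**Marginals.** A line separating $B_b$ from the other discs shows that block $b$ has mass $1/L$. So $\nu=L^{-1}\sum_b\gamma_b^{(b)}$ for probability measures $\gamma_b$ on $G$. Let $w_b$ be their marginals on $\Sigma$. For partners $b,b'$ and any cut $\Lambda$, the function $g_{q_b(\Lambda),\Lambda}$ is balanced by (2). Lemma 4 gives $w_b(\Sigma\setminus\Lambda)+w_{b'}(\Lambda)=1$, so $w_b=w_{b'}$. As the graph of partners is connected, all the $w_b$ coincide. ∎

## 5 Universality

For the exact result, I use some digits of $t$ to select a prior from the target model, and the others to sample from it. One more family of lines will force the sampling digits to be fair coin tosses, independent of the selection.

**Theorem 7 (Universality, Part I).** *Let $\mathfrak M$ be a second-order model for a finite space $\Omega$.*

1. *$\mathfrak M$ is induced by a representable lower desirability function on $\Omega\times\{1,2,3\}$ that assesses only gambles of the form $X(\omega)+Z(i)$.*
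2. *If $\mathfrak M$ is interior, it is induced by a representable lower desirability function on any refinement with at least two extra states.*

*In both cases, all assessed values can be taken to be multiples of $1/6$.*

*Proof.* **Coding the model.** Let $K\subset\Delta$ be a compact convex set that carries all priors in $\mathfrak M$, with $K\subset U$ in the second case. Every non-empty compact metric space is a continuous image of the Cantor set [8, Theorem 4.18]. So there is a continuous surjection $\psi$ from the Cantor set $\mathcal C\subset[0,1]$ onto $K$.

The probability measures on $\mathcal C$ whose images lie in $\mathfrak M$ form a compact metrisable set. This set maps onto $\mathfrak M$, because $y\mapsto\min\psi^{-1}(y)$ is a Borel right inverse of $\psi$. Parametrise it continuously as $\{\tilde\mu_\xi:\xi\in\{0,1\}^{\mathbb N}\}$, and let $\mu_\xi$ be the image of $\tilde\mu_\xi$ under $\psi$.

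Take $J=2$, and write $t\in\Sigma$ as $(\theta,\xi)$, where $\theta$ consists of the odd-numbered digits and $\xi$ of the even-numbered ones. Put $\bar\theta=\sum_i\theta_i2^{-i}$, and consider the sets of quantiles
$$R_t=\{c\in\mathcal C:\ \tilde\mu_\xi([0,c))\le\bar\theta\le\tilde\mu_\xi([0,c])\}.$$
They are non-empty. Their graph is closed, because $\tilde\mu_\xi([0,c))$ is lower semicontinuous in $(\xi,c)$ and $\tilde\mu_\xi([0,c])$ is upper semicontinuous. By Carathéodory's theorem, the sets $G_t=\operatorname{conv}\psi(R_t)$ are the sections of a compact set $G\subset\Sigma\times K$.

Let $\lambda$ be the fair coin-tossing measure. For fixed $\xi$, the set $R_t$ is a singleton for all but countably many $\theta$, and under $\lambda$ its element has distribution $\tilde\mu_\xi$. Consequently, if a measure $\gamma$ on $G$ has marginal $\lambda\otimes\zeta$ on $\Sigma$, its marginal on $K$ is
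$$\int\mu_\xi\,d\zeta(\xi)\in\mathfrak M.\tag{3}$$
Every member of $\mathfrak M$ arises in this way, with $\zeta$ a point mass.

Let $T$ leave $\xi$ unchanged, and act on $\theta$ as the classical odometer, which adds one to $\theta_1$ with carry to the right. It permutes the words of each length, and preserves the place where two sequences first differ. It permutes the $\theta$-cylinders of each length cyclically, so the $T$-invariant probability measures are precisely the products $\lambda\otimes\zeta$.

**The configuration.** Take a regular hexagon with one vertical long diagonal, and give its vertices alternating signs. Each vertex is a partner of all three vertices of the opposite sign. Let $p_1$ and $p_2$ be the two vertices of sign $+1$ that have the same height. Put
$$h_1(t_1\dots t_k)=t_k,\qquad h_2(t_1\dots t_k)=-(Tt)_k,$$
and $h_b=0$ otherwise. Fix $\kappa=\kappa_0$. Let $\mathcal N$ consist of the $\gamma^\sharp$ for which the marginal of $\gamma$ on $\Sigma$ is $T$-invariant, and retain the neutral functions whose values are multiples of $1/6$. These include all balanced functions.

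For small $\varepsilon$, every line meeting $B_1$ and $B_2$ misses the other discs, and is a level line of $\ell'(z)=z_2-\beta z_1$ for some $|\beta|\le\kappa/2$. Consider two words of length $k$ that differ only in the last digit. On block 1, $\ell'$ increases by at least $\kappa\varepsilon_k/2$ as $t_k$ goes from 0 to 1. On block 2, it decreases by at least this amount as $(Tt)_k$ goes from 0 to 1.

If $\varepsilon$ is small enough relative to $\kappa$, the arguments for (1) and (2) therefore apply to $\ell'$, with the lower bounds multiplied by $\kappa$ and with block 2 ordered by decreasing $Tt$. For each non-trivial cut $\Lambda$, take the line through the two resulting midpoints. It gives an affine function $g_\Lambda$ with no zero on $S$ that is positive on block 1 exactly where $t\notin\Lambda$, positive on block 2 exactly where $Tt\in\Lambda$, and of constant sign on each of the other blocks. By $T$-invariance, $g_\Lambda$ is neutral for $\mathcal N$, and its value is a multiple of $1/6$.

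**Conclusion.** Let $\nu$ be admissible. By Lemma 6, $\nu=\frac16\sum_b\gamma_b^{(b)}$, where the $\gamma_b$ have a common marginal $w$ on $\Sigma$. Lemma 4, applied to $g_\Lambda$, gives
$$w(\Sigma\setminus\Lambda)+w(T^{-1}\Lambda)=1.$$
So $w$ is $T$-invariant, and by (3) the $\mathbb R^m$-marginal of $\nu$ lies in $\mathfrak M$. Conversely, every member of $\mathfrak M$ is the marginal of a member of $\mathcal N$. Now apply Lemma 5. ∎

With only one extra state, there is no hidden plane. The planar configuration must then use one of the visible coordinates, and so disturbs the model that we want to induce. The remedy is to give it very little mass, and to let it control a large number of other blocks.

**Theorem 8 (Universality, Part II).** *Let $\Omega'$ be a refinement of a finite space $\Omega$ with at least one extra state. Every second-order model for $\Omega$ is a limit of models induced by representable lower desirability functions on $\Omega'$ with finite domains.*

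*Proof.* **Reductions.** The restrictions of a representable $d$ to finite domains are representable. Their sets of priors form a decreasing net of compact sets with intersection $\mathfrak M(d)$, and so converge to it. We may therefore ignore the finiteness of the domain.

By taking a finite net in the target model and approximating its members by empirical measures, we may assume that the target is
$$\mathfrak M=\operatorname{conv}\{\mu_0,\dots,\mu_{J-1}\},\qquad \mu_j=\frac1L\sum_{b=1}^L\delta_{y_{b,j}}.$$
Here $J\ge2$, $L\ge2J+2$, and the points $y_{b,j}\in U$ have distinct first coordinates $u_{b,j}$. After a translation and a rescaling, $0\in U$ and all $u_{b,j}$ lie in $[u_0,1]$, with $u_0>0$. Write points of $\mathbb R^m\times\mathbb R$ as $(y,x)$, and let $u$ denote the first coordinate of $y$. Fix an integer $N\ge1$, and put $M=(N+1)L$.

**The configuration.** Apply Section 4 with $m'=0$, $p_b=(b^2,b)$ and $s_b=(-1)^b$. On words of length one, put
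$$h_b(j)=|\{j':u_{b,j'}\ge u_{b,j}\}|\in\{1,\dots,J\},$$
and put $h_b=0$ on longer words. Choose $\kappa\le\kappa_0$ and $\varepsilon\le\varepsilon_0$ with
$$\kappa\varepsilon(J+1)<u_0^3/(8N).\tag{4}$$

For $\tau\ge0$, map the plane into $\mathbb R^m\times\mathbb R$ by $z\mapsto((\tau z_1,0,\dots,0),z_2)$. I call the images of the $L$ blocks *control blocks*. At $\tau=0$, the point $p_b(t)$ is mapped to $c_{b,t_1}$, where
$$c_{b,j}=(0,\ b+\kappa\varepsilon h_b(j)).$$
For $i=1,\dots,N$, put $\beta_i=iu_0/(4N)$, and let *block $(b,i)$* consist of the $J$ points
$$a_{b,i,j}=(y_{b,j},\ b+\beta_iu_{b,j}).$$
Let $S_\tau$ be the union of all $M$ blocks. For small $\tau$ it lies in $U\times\mathbb R$.

For a probability measure $w$ on $\Sigma$, put $w_j=w([j])$. Let $\nu_{\tau,w}$ place the image of $w/M$ on each control block, and mass $w_j/M$ on each $a_{b,i,j}$. These measures form the family $\mathcal N_\tau$. The $\mathbb R^m$-marginal of $\nu_{0,w}$ is
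$$\frac N{N+1}\sum_jw_j\mu_j+\frac1{N+1}\delta_0.$$

I claim that if $\tau_k\downarrow0$, if $\nu_k$ is admissible for $(S_{\tau_k},\mathcal N_{\tau_k})$, and if $\nu_k\to\nu$, then $\nu=\nu_{0,w}$ for some $w$. All admissible measures are carried by a fixed compact set, and $\nu_{\tau,w}\to\nu_{0,w}$. So the claim shows that the models supplied by Lemma 5 converge to $\frac N{N+1}\mathfrak M+\frac1{N+1}\delta_0$ as $\tau\downarrow0$. Letting $N\to\infty$ then proves the theorem.

**The control blocks.** By Lemma 4, $\nu_k$ gives mass $1/(N+1)$ to the strip $0\le u\le\tau_k(L^2+1)$, and the rest to $\{u\ge u_0\}$. Normalise its restriction to the strip, and let $\rho_k$ be the image under $(y,x)\mapsto(u/\tau_k,x)$. Passing to a subsequence, we may assume that $\rho_k\to\rho$.

Let $g$ be a balanced function for the planar configuration, with a non-zero coefficient of $z_1$. For large $k$, the function $g(u/\tau_k,x)$ has constant sign on $\operatorname{conv}S_{\tau_k}\cap\{u\ge u_0\}$, and so it is neutral. This gives $\rho_k(g\ge0)\ge v(g)$, and hence $\rho(g\ge0)\ge v(g)$. Every balanced function is a limit of such functions with the same value, so the last inequality holds for all balanced $g$. By Lemma 6, $\rho=w^\sharp$ for some $w$.

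Also, $\nu$ is carried by $\operatorname{conv}S_0$, where $u=0$ implies $y=0$. Comparing heights, we find that the part of $\nu$ in $\{u<u_0\}$ is carried by the points $c_{b,j}$, and that
$$\nu(\{c_{b,j}\})=w_j/M.\tag{5}$$

**Reading the control blocks.** A neutral function for $(S_0,\mathcal N_0)$ is neutral for all small $\tau$, with the same value. So $\nu$ is admissible for $(S_0,\mathcal N_0)$.

Fix $b$, $i$ and $r\in\{0,\dots,J\}$. Let $f$ be an affine function on $\mathbb R^m$ with $f(0)=1$ and $|f|\le2/u_0$ at all the points $y_{b',j}$. Assume that $f(y_{b,j})$ is negative if $h_b(j)\le r$, and positive otherwise. Consider
$$g(y,x)=x-b-\beta_iu-\kappa\varepsilon(r+\tfrac12)f(y).\tag{6}$$
This is positive at $c_{b,j}$ exactly when $h_b(j)>r$, and at $a_{b,i,j}$ exactly when $h_b(j)\le r$. On each of the other blocks, $x-b-\beta_iu$ has constant sign and modulus at least $u_0^2/(4N)$. By (4), the last term in (6) does not change that sign. So $g$ is neutral.

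**Support.** Let $(\bar y,\bar x)\in\operatorname{conv}S_0\setminus S_0$ have first coordinate $\bar u\ge u_0$, and put $b=\lfloor\bar x\rfloor$. I show that it is a zero of a neutral function.

If $\bar x-b>u_0/4$, take $x-\bar x$. Otherwise, put $\beta=(\bar x-b)/\bar u\in[0,\frac14]$. If $\beta$ is none of the $\beta_i$, take $x-b-\beta u$. Each of these functions has constant non-zero sign on every block.

If $\beta=\beta_i$, then $\bar y$ is none of the $y_{b,j}$. Start from $f=1-u/\bar u$, which vanishes at $\bar y$ and at no more than one $y_{b,j}$. If there is such a point, it is not on the line through $0$ and $\bar y$, and we add to $f$ a small linear function that vanishes at $\bar y$ but not at this point. The resulting $f$ meets the conditions for (6) for some $r$, and (6) vanishes at $(\bar y,\bar x)$.

By Lemma 4, $\nu$ is therefore carried by $S_0$.

**Masses.** The functions $x-b-\beta u$, with $\beta$ just below and just above $\beta_i$, show that block $(b,i)$ has mass $1/M$. For $1\le r<J$, use (6) with $f=1-u/\bar u$, where $\bar u$ lies strictly between the $r$-th and $(r+1)$-th largest of the $u_{b,j}$. Lemma 4 gives
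$$\nu\{c_{b,j}:h_b(j)>r\}+\nu\{a_{b,i,j}:h_b(j)\le r\}=1/M.$$
Together with (5), this yields $\nu(\{a_{b,i,j}\})=w_j/M$ for all $j$. So $\nu=\nu_{0,w}$, as claimed. ∎

## 6 The Number of Extra States

Neither theorem holds with fewer extra states. The second argument below uses the familiar interpolation of quantile functions.

**Theorem 9.** *Let $\Omega$ be finite, with $n\ge2$ states.*

1. *Some second-order model for $\Omega$ is not a limit of models $\mathfrak M(d)$, with $d$ reasonable on $\Omega$ itself.*
2. *If $\Omega'$ has one extra state and $y_0\ne y_1$, no reasonable $d$ on $\Omega'$ induces $\operatorname{conv}\{\delta_{y_0},\delta_{y_1}\}$. In particular, some interior models are not induced.*

*Proof.* For the first statement, let $c$ be the uniform mass function, put $a=1/(n+2)$, and let $\mathfrak M$ consist of the priors that give mass at least $a$ to $\{c\}$. Write $P_\omega$ for the vertices of $\Delta$, and put
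$$B=\{P:P(\omega)\ge\tfrac1{2n}\text{ for all }\omega\},\qquad V_\omega=\{P:P(\omega)>1-\tfrac1{2n}\}.$$
Each $V_\omega$ is open in $\Delta$ and disjoint from $B$.

Suppose that $\mathfrak M(d_i)\to\mathfrak M$. Choose priors in $\mathfrak M(d_i)$ such that
$$\nu_{i,\omega}\to a\delta_c+(1-a)\delta_{P_\omega},\qquad \nu_i\to a\delta_c+\frac{1-a}n\sum_\omega\delta_{P_\omega}.$$
Obtain $\nu_i'$ from $\nu_i$ by moving all mass in $B$ to a fixed $c'\in B\setminus\{c\}$. This does not change the mass of $D_p(X)$ if that set contains or misses $B$.

Otherwise, $X$ is not constant, and $P(X)=0$ for some $P\in B$. So both $\max X$ and $-\min X$ are at least $(\max X-\min X)/(2n)$. If $X$ is largest at $\omega^+$ and smallest at $\omega^-$, it follows that $D_p(X)$ contains $V_{\omega^+}$ and misses $V_{\omega^-}$. Uniformly in such assessed $X$, we get
$$d_i(X)\le1-\nu_{i,\omega^-}(V_{\omega^-})\le a+o(1),\qquad \nu_i'(D_p(X))\ge\frac{1-a}n-o(1).$$
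Since $(1-a)/n>a$, we have $\nu_i'\in\mathfrak M(d_i)$ for large $i$. But every limit point of the $\nu_i'$ gives zero mass to a neighbourhood of $c$, which is a contradiction.

For the second statement, write the elements of $\mathbb P(\Omega')$ as $(y,x)$, where $y$ is the marginal and $x$ is the mass of one half of the split state. Suppose that $\nu_0,\nu_1\in\mathfrak M(d)$ have marginals $\delta_{y_0}$ and $\delta_{y_1}$. Then $\nu_i$ is the distribution of $(y_i,q_i(\theta))$, where $\theta$ is uniform on $(0,1)$ and $q_i$ is non-decreasing. Let $\nu$ be the distribution of the midpoint of these two points.

An assessed gamble satisfies $X^*(y,x)=f(y)+\beta x$, with $f$ affine. The two sets $\{\theta:f(y_i)+\beta q_i(\theta)\ge0\}$ are both initial or both final segments of $(0,1)$, and so they are nested. Their intersection therefore has measure at least $d(X)$, and on it the midpoint lies in $D_p(X)$. Hence $\nu\in\mathfrak M(d)$, and the induced model contains $\delta_{(y_0+y_1)/2}$. ∎

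The second argument also shows that the die in Theorem 7 cannot be replaced by a coin, as long as only gambles $X(\omega)+Z(i)$ are assessed.

Nor can the word "interior" simply be dropped from that theorem. If two states are left unsplit, the corresponding vertices of $\Delta$ have unique lifts to $\mathbb P(\Omega')$. An induced model that contains the point masses at both vertices then contains the point mass at their midpoint.

## 7 Examples

**Example 10.** Suppose that the modeller states lower probabilities for the events that all gambles in various sets are almost desirable. Under the assumption of a precise subject, these events are closed subsets of $\Delta$. The priors that satisfy her assessments therefore form a second-order model, if there are any. By Theorem 7, assessments of *single* gambles on $\Omega\times\{1,2,3\}$ induce the same model.

The same holds for bounds on moments, and for the closed convex hull of any family of priors. For instance, the closed convex hull of any set of Beta priors for a binary experiment is induced by a lower desirability function on six states.

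By Lemma 4, the assessments in Theorem 7 hold with equality for all priors in $\mathfrak M(d)$. The result can therefore be stated without reference to gambles:

*Every non-empty, weakly closed, convex set of probability measures on a compact subset of $\mathbb R^m$ is the set of $\mathbb R^m$-marginals of the probability measures on $\mathbb R^{m+2}$ that give prescribed masses, all multiples of $1/6$, to a suitable family of half-spaces.*

Thus incomplete Cramér–Wold data can leave a completely arbitrary compact convex set of possibilities for a marginal.

**Example 11.** For assessments of the buying prices of one gamble, de Cooman [4, Example 8] recovers the first-order natural extension from $e$ by Choquet integration. How far can that formula be from the truth for general assessments? For a gamble $Y$ with minimum 0 and maximum 1, put
$$\Gamma(d,Y)=\underline E^1(Y)-\int_0^1e(Y-y)\,dy.$$

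*For every reasonable $d$, we have $0\le\Gamma(d,Y)\le\exp(-1)$. If $\Omega$ has at least three states and $Y$ is the indicator of a non-trivial event, the supremum over representable $d$ with finite domain is $\exp(-1)$.*

The lower bound holds because $Q(Y^*)=\int_0^1Q(Y^*\ge y)\,dy$ for every linear prevision $Q$ that dominates $\underline E_p$. For the upper bound, put $c=\underline E^1(Y)$. Since $Y^*\le y+(1-y)I_{D_p(Y-y)}$, coherence gives the Markov bound $e(Y-y)\ge(c-y)/(1-y)$. Integrating over $[0,c]$, we find
$$\Gamma(d,Y)\le-(1-c)\ln(1-c)\le\exp(-1).$$

For sharpness, regard $\Omega$ as a refinement of the two-element partition generated by $Y$, whose simplex is $[0,1]$. Put $c=1-\exp(-1)$, and let $\mathfrak M$ consist of the priors with mean at least $c$. By Theorem 8, there are representable $d_i$ on $\Omega$ with finite domains whose induced models converge to $\mathfrak M$. Their first-order natural extensions at $Y$ converge to $c$.

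For $0\le y'<y<c$, the model $\mathfrak M$ contains the prior on $\{y',1\}$ with mean $c$. It gives mass $(c-y')/(1-y')$ to the closed set $[y,1]$. Approximating this prior and then letting $y'\uparrow y$, we get
$$\limsup_i e_i(Y-y)\le\frac{c-y}{1-y}.$$
For $y>c$, the prior $\delta_c$ shows that this upper limit is zero. By Fatou's lemma, $\liminf_i\Gamma(d_i,Y)\ge-(1-c)\ln(1-c)=\exp(-1)$.

## 8 Conclusion

On a fixed finite space, lower desirability functions form a restricted class of second-order models. A small refinement removes the restriction. It follows that much can be lost when a modeller discards her assessments of gambles that seem irrelevant to the question at hand.

The results concern what can be expressed, and they are not a recipe for elicitation. The exact construction uses infinitely many assessments at rapidly decreasing scales, and I have given no bound on the number needed for a given accuracy. Induced models are compared only through continuous second-order gambles. Finally, I do not know whether a single coin suffices for exact representation of all models when arbitrary gambles on $\Omega\times\{1,2\}$ may be assessed.
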